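# Progressive Entropic Solvers Beat the Best Entropic Map

Claude

*Autonomous unpublished manuscript*

**Abstract.** Progressive entropic optimal transport (ProgOT) estimates a transport map by composing several entropic maps. In experiments it outperforms a single cross-validated entropic map, but its known guarantee is the weaker of the two. We prove that the advantage is real and polynomial in the sample size. The proof rests on a dissipation law: the squared bias accumulated along the progressive path is bounded by the second-order remainder of the entropic cost, whatever the regularity of the Brenier map. For piecewise smooth Brenier maps on $\mathbb R^d$, it follows that ProgOT recovers the optimal plan from $n$ samples at the rate $n^{-3/(d+9)}$ in squared Wasserstein distance, up to logarithms. If the map has a jump, a single entropic map has error at least $cn^{-2/d}$, for every sample and every regularization. ProgOT therefore has a strictly better exponent on every such problem with $d\ge19$. On an explicit example the separation also holds for the squared $L^2$ error of the map, with just two solves: $n^{-4/(d+28)}$ against $n^{-2/(d-2)}$.

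## 1 Introduction

Optimal transport (OT) maps are used to align datasets, and the target dataset often has several modes. A map that sends a connected source onto separated modes must jump. The standard estimator of an OT map from samples is the *entropic map* [Pooladian and Niles-Weed, 2021], obtained from one run of Sinkhorn's algorithm [Cuturi, 2013] with regularization $\varepsilon$. A large $\varepsilon$ smears the jumps, while a small $\varepsilon$ reproduces the training points.

Kassraie et al. [2024] proposed to move the source only part of the way along the entropic map, solve again, and compose the results. They found that this estimator, ProgOT, beats the cross-validated entropic map on single-cell data. They also conjectured that later steps repair the bias of earlier ones. Their theorem explains neither point: it gives a squared error of $n^{-1/d}$ for smooth maps and vanishing step sizes. A single entropic map is now known to achieve $n^{-2/d}$ for bi-Lipschitz maps when $d>4$ [Kato and Wang, 2026], and $n^{-1/2}$ for finitely supported targets [Pooladian et al., 2023]. This leaves open whether composing entropic maps can do anything that one well-tuned entropic map cannot.

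**Our contribution: a budget for the entropic bias.** We identify a quantity that ProgOT dissipates at a rate equal to its current squared bias. The quantity is nonnegative, and it starts out much smaller than the squared bias of one entropic map. The bias therefore cannot persist. We obtain:

- a finite-sample guarantee for ProgOT between any two bounded, compactly supported densities, with no assumption on the Brenier map and no sample splitting (Theorem 1);
- the rate $n^{-3/(d+9)}$ for piecewise smooth maps (Theorem 2), which to our knowledge is the first rate faster than $n^{-2/d}$ for discontinuous maps between densities;
- a barrier of $n^{-2/d}$ for a single entropic map on every such problem with a jump (Theorem 4);
- an example in which a second solve doubles the exponent of the $L^2$ risk as $d\to\infty$ (Theorem 6).

The closest argument we know is that of Feng [2026], who uses the growth of entropy along the Sinkhorn divergence flow to bound its long-time squared distance to the target by $O(\varepsilon d)$. We also track entropy. Combining it with the regularized and unregularized costs cancels the term of order $\varepsilon$, and also controls the optimality of the resulting map. Other borrowed ideas are credited where they are used.

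## 2 Background

**Optimal transport.** Write $B_r$ for the closed ball of radius $r$ centered at the origin of $\mathbb R^d$, $d\ge2$. Throughout, $\mu$ and $\nu$ are supported in $B_1$, $\mu$ has a bounded density, and $T_0$ is the Brenier map from $\mu$ to $\nu$. We write $\|\cdot\|_\rho$ and $\langle\cdot,\cdot\rangle_\rho$ for the norm and inner product of $L^2(\rho)$. The *excess cost* of a map $T$ with $T_\#\mu=\nu$ is
$$\mathcal C(T)=\|T-\mathrm{Id}\|_\mu^2-W_2^2(\mu,\nu)\ge0 .$$
To compare an arbitrary map $T$ with a possibly discontinuous $T_0$, we use the distance between the plans they induce [cf. Li and Nochetto, 2021]:
$$\mathcal D(T)=W_2^2\big((\mathrm{Id},T)_\#\mu,\ (\mathrm{Id},T_0)_\#\mu\big).$$
It satisfies $W_2^2(T_\#\mu,\nu)\le\mathcal D(T)\le\|T-T_0\|_\mu^2$.

**Entropic OT.** For compactly supported $\rho,\nu$ and $\varepsilon\ge0$, let
$$\Phi_\varepsilon(\rho,\nu)=\max_{\pi}\int\langle z,y\rangle\,d\pi-\varepsilon\,\mathrm{KL}(\pi\,\|\,\rho\otimes\nu),$$
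where $\pi$ ranges over couplings and the last term is absent when $\varepsilon=0$. This is the OT problem for the cost $\frac12|z-y|^2$, with the square expanded. For $\varepsilon>0$ it has the dual form
$$\Phi_\varepsilon(\rho,\nu)=\min_\psi\int\psi\,d\nu+\int\Big[\varepsilon\log\int e^{(\langle z,y\rangle-\psi(y))/\varepsilon}d\nu(y)\Big]d\rho(z),\tag{1}$$
and likewise with $\rho$ and $\nu$ exchanged. Up to a constant, the bracket has the form
$$\varphi_\sigma(z)=\varepsilon\log\int e^{\langle z,y\rangle/\varepsilon}d\sigma(y)\tag{2}$$
for a probability measure $\sigma$ on $\operatorname{supp}\nu$. At the optimum it is the *entropic potential*, and its gradient is the entropic map. The optimal $\psi$ also has the form (2) up to a constant, with $\sigma$ on $\operatorname{supp}\rho$.

The vector $\nabla\varphi_\sigma(z)$ and the matrix $\varepsilon\nabla^2\varphi_\sigma(z)$ are the mean and covariance of the measure proportional to $e^{\langle z,y\rangle/\varepsilon}d\sigma(y)$. For the entropic potential, this measure is the conditional law of $y$ given $z$ under the optimal coupling.

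**The entropic remainder.** Let $h(\rho)=-\int\rho\log\rho$. For bounded, compactly supported densities, define
$$R_\varepsilon(\rho,\nu)=\Phi_0(\rho,\nu)-\Phi_\varepsilon(\rho,\nu)+\frac{d\varepsilon}2\log(2\pi\varepsilon)-\frac\varepsilon2\big(h(\rho)+h(\nu)\big).\tag{3}$$
This is the entropic cost minus its expansion to first order in $\varepsilon$. The dynamic formulation of entropic OT gives
$$0\le R_\varepsilon(\rho,\nu)\le\tfrac18\varepsilon^2I_0(\rho,\nu),\tag{4}$$
where $I_0\in[0,\infty]$ is the Fisher information integrated along the Wasserstein geodesic from $\rho$ to $\nu$. See Chizat et al. [2020, Eq. (4) and the proof of Theorem 1], and also Conforti and Tamanini [2021].

## 3 Progressive Estimation with a Bias Budget

### 3.1 Method

Let $\hat\mu$ and $\hat\nu$ be the empirical measures of $n$ i.i.d. samples from $\mu$ and from $\nu$. We recall the estimator of Kassraie et al. [2024]. Start from $\hat\mu^{(0)}=\hat\mu$. At step $k$, let $\mathscr E^{(k)}$ be the entropic map from $\hat\mu^{(k)}$ to $\hat\nu$ with regularization $\varepsilon_k$, and set
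$$\mathscr S^{(k)}=(1-\alpha_k)\mathrm{Id}+\alpha_k\mathscr E^{(k)},\qquad\hat\mu^{(k+1)}=\mathscr S^{(k)}_\#\hat\mu^{(k)}.$$
Stopping at step $k$ returns
$$T^{(k)}_{\rm Prog}=\mathscr E^{(k)}\circ\mathscr S^{(k-1)}\circ\dots\circ\mathscr S^{(0)}.$$
All steps use the same samples, and we assume that each entropic problem is solved exactly. Given $\varepsilon>0$ and an integer $K\ge1$, we use the schedule
$$\alpha_k=\frac1{K+k+1},\qquad\varepsilon_k=\frac{K}{K+k}\,\varepsilon.\tag{5}$$
After $K$ steps the source has traveled half of the path. Our estimator is $\hat T=T^{(J)}_{\rm Prog}$, with $J$ drawn uniformly from $\{0,\dots,K-1\}$, independently of the data. By Jensen's inequality, our upper bounds for $\hat T$ also hold for the average of these $K$ maps.

A rescaling simplifies the recursion. Put $a=1/K$ and $Z_k=(1+ka)\,\mathscr S^{(k-1)}\circ\dots\circ\mathscr S^{(0)}$. Dilating the source and the regularization by the same factor does not change the entropic coupling. Hence, if $\varphi_k$ is the entropic potential from $(Z_k)_\#\hat\mu$ to $\hat\nu$ at the *fixed* regularization $\varepsilon$, then
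$$Z_0=\mathrm{Id},\qquad V_k:=T^{(k)}_{\rm Prog}=\nabla\varphi_k\circ Z_k,\qquad Z_{k+1}=Z_k+aV_k.\tag{6}$$

### 3.2 Theoretical Guarantees

Our first result says that most of the iterates are close to one exact, nearly optimal transport map.

**Theorem 1 (Bias budget).** *Let $\mu$ and $\nu$ have bounded densities supported in $B_1$, and let $1/n\le\varepsilon\le1/2$. For every realization of the samples there is a map $T^\star$ with $T^\star_\#\mu=\nu$ and*
$$\mathcal C(T^\star)+\frac1K\sum_{k=0}^{K-1}\big\|T^{(k)}_{\rm Prog}-T^\star\big\|_\mu^2\ \le\ 2R_\varepsilon(\mu,\nu)+\frac CK+6\eta,$$
*where the random variable $\eta$ satisfies*
$$\mathbb E\,\eta\le C\sqrt{\frac{K\varepsilon^{-d/2}\log^{2d+1}n}{n}}.$$
*The constant $C$ depends only on $d$ and $\|\mu\|_\infty$.*

In particular, the theorem controls the marginal error $W_2(\hat T_\#\mu,\nu)$ and the optimality gap $(\|\hat T-\mathrm{Id}\|_\mu-W_2(\mu,\nu))_+$. These are the two criteria that Nietert and Goldfeld [2025] propose for irregular problems. If $I_0(\mu,\nu)<\infty$, then (4) with $\varepsilon=n^{-2/(d+12)}$ and $K=\lceil\varepsilon^{-2}\rceil$ bounds both expected squares by $n^{-4/(d+12)}$, up to logarithms.

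*Proof sketch.* We give a formal computation for the population flow $\dot Z=V$, where $V$ is the entropic map from $\rho=Z_\#\mu$ to $\nu$, composed with $Z$. Let $T$ be the Brenier map from $\rho$ to $\nu$, composed with $Z$, and let $M=\int|y|^2d\nu=\|T\|_\mu^2$. The envelope theorem gives
$$\dot\Phi_0=\langle V,T\rangle_\mu,\qquad\dot\Phi_\varepsilon=\|V\|_\mu^2 .$$
The entropy of $\rho$ grows by the divergence of the entropic map, which is a conditional variance divided by $\varepsilon$. Thus $\varepsilon\dot h=M-\|V\|_\mu^2$. Substituting in (3) completes a square:
$$\dot R_\varepsilon=-\tfrac12\|V-T\|_\mu^2.\tag{7}$$
Since $R_\varepsilon\ge0$, the time integral of the squared bias is at most $2R_\varepsilon(\mu,\nu)$.

Appendix A.2 proves a discrete, empirical version of (7). It never uses the stability of one solve with respect to the previous one, which could lose a factor $e^{1/\varepsilon}$ over the path. Instead, Appendix A.1 proves a uniform law of large numbers over all compositions of entropic steps. ∎

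We now specialize to piecewise smooth maps. Assume:

**(B1)** $\mu$ is supported on a convex body $\Omega\subseteq B_1$, on which its log-density is Lipschitz.

**(B2)** $T_0=\nabla u$ for a convex function $u$ on $\Omega$. There is a closed set $\Sigma$ with $\partial\Omega\subseteq\Sigma\subseteq\Omega$ and $\operatorname{vol}\{x\in\Omega:\operatorname{dist}(x,\Sigma)\le s\}\le Ls$ for all $s>0$. On $\Omega\setminus\Sigma$, the function $u$ is $C^3$, with $0\prec\lambda I\preceq\nabla^2u\preceq\Lambda I$ and $\|\nabla^3u\|\le L$.

For example, $u$ may be the maximum of finitely many strongly convex $C^3$ functions whose gradients differ wherever their values tie.

**Theorem 2 (Rate for piecewise smooth maps).** *Assume (B1) and (B2), and take $\varepsilon=n^{-2/(d+9)}$ and $K=\lceil\varepsilon^{-3/2}\rceil$. For all large $n$,*
$$\mathbb E\,\mathcal D(\hat T)\le C\,n^{-3/(d+9)}\log^{d+1}n .$$
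*If $\Sigma=\partial\Omega$, the same bound holds for $\mathbb E\|\hat T-T_0\|_\mu^2$.*

The rate is the same with or without interior discontinuities. The reason is that they contribute little to the budget.

**Proposition 3 (Size of the budget).** *Under (B1) and (B2), $R_\varepsilon(\mu,\nu)\le C\varepsilon^{3/2}\log^{5/2}(1/\varepsilon)$ for all small $\varepsilon$.*

## 4 Comparison with a Single Entropic Map

We say that $T_0$ has a *jump* if the following holds.

**(B3)** There are a ball $B(x_0,2b)\subseteq\Omega$ and sets $F_0,F_1$ at positive distance such that $T_0\in F_0\cup F_1$ almost everywhere on that ball. Each $T_0^{-1}(F_i)$ meets $B(x_0,b)$ in positive measure.

A maximum of smooth functions as above has a jump as soon as two of the functions are active on sets of positive measure.

**Theorem 4 (Barrier for one entropic map).** *Assume (B1) and (B3), and suppose that $\nu(B(y,r))\le Lr^p$ for all $y$ and $r$, with $p>0$. There is $c>0$ such that, for every $n$, every $\varepsilon>0$, and every probability measure $\sigma$ on at most $n$ points of $B_1$,*
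$$\mathcal D(\nabla\varphi_\sigma)\ge c\,n^{-2/p}.$$
*If (B3) is replaced by the condition that $\operatorname{supp}\nu$ is disconnected, the same lower bound holds for $W_2^2((\nabla\varphi_\sigma)_\#\mu,\nu)$.*

The bound is deterministic. It therefore applies however $\varepsilon$ is chosen and whenever Sinkhorn's algorithm is stopped. Under (B1) and (B2), $\nu$ has a bounded density, so we may take $p=d$.

**Corollary 5 (Separation).** *Assume (B1)–(B3), let $\hat T$ be as in Theorem 2, and let $\hat T_{\varepsilon'}$ be the entropic map from $\hat\mu$ to $\hat\nu$ with regularization $\varepsilon'$. For all large $n$,*
$$\mathbb E\,\mathcal D(\hat T)\le Cn^{-3/(d+9)}\log^{d+1}n,\qquad\text{while}\qquad\inf_{\varepsilon'>0}\mathcal D(\hat T_{\varepsilon'})\ge cn^{-2/d}\quad\text{almost surely.}$$
*For $d\ge19$ the first bound is polynomially smaller than the second.*

To reach error $\delta$, the entropic map needs order $\delta^{-d/2}$ samples, whereas $\delta^{-d/3-3}$ suffice for ProgOT, up to logarithms. When $\operatorname{supp}\nu$ is disconnected, the separation also holds for the out-of-sample marginal error. This is the kind of criterion used in the single-cell experiments of Kassraie et al. [2024].

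Our last result shows that a separation can hold for the $L^2$ error of the map itself, and that it can appear after one extra solve. Write $x=(x_1,x')\in\mathbb R\times\mathbb R^{d-1}$.

**Theorem 6 (Two solves against one).** *Let $d\ge4$. Let $\mu$ be uniform on $B_1$, and let $\nu$ be uniform on the two spheres $\{y:|y_1|=|y'|=1/2\}$. Run ProgOT with $\alpha_0=1/2$, $\varepsilon_0=n^{-2/(d+28)}$ and $\varepsilon_1=\varepsilon_0/2$. For all large $n$,*
$$\mathbb E\big\|T^{(1)}_{\rm Prog}-T_0\big\|_\mu^2\le Cn^{-4/(d+28)}\log^{d+1}n,$$
*while $\inf_{\varepsilon'>0}\|\hat T_{\varepsilon'}-T_0\|_\mu^2\ge cn^{-2/(d-2)}$ almost surely.*

The first bound is smaller for $d\ge33$, and the ratio of the exponents tends to $2$.

## Conclusion

ProgOT corrects itself in a precise sense: its total squared bias is bounded by the remainder $R_\varepsilon$. On piecewise smooth problems with a jump, in high dimension, this gives it a better rate than any tuning of the entropic map.

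Several questions remain. We do not claim that our exponents or dimension thresholds are optimal. The general separation concerns plans and marginals, and we prove it for the $L^2$ error only in an example. Theorem 2 uses polynomially many steps and a random stopping index. Finally, Theorem 4 does not cover other uses of Sinkhorn potentials, such as debiased maps or Schrödinger bridge drifts.

## References

- C. Bayer and J. Teichmann. The proof of Tchakaloff's theorem. *Proc. Amer. Math. Soc.*, 2006.
- G. Carlier, V. Duval, G. Peyré, and B. Schmitzer. Convergence of entropic schemes for optimal transport and gradient flows. *SIAM J. Math. Anal.*, 2017.
- G. Carlier, P. Pegon, and L. Tamanini. Convergence rate of general entropic optimal transport costs. *Calc. Var. PDE*, 2023.
- L. Chizat, P. Roussillon, F. Léger, F.-X. Vialard, and G. Peyré. Faster Wasserstein distance estimation with the Sinkhorn divergence. *NeurIPS*, 2020.
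- G. Conforti and L. Tamanini. A formula for the time derivative of the entropic cost and applications. *J. Funct. Anal.*, 2021.
- M. Cuturi. Sinkhorn distances: lightspeed computation of optimal transport. *NeurIPS*, 2013.
- A. X. Feng. Long-time error bounds for the Sinkhorn Wasserstein gradient flow. arXiv:2611.38478, 2026.
- S. Ghosal and A. van der Vaart. Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *Ann. Statist.*, 2001.
- A. González-Sanz, M. Nutz, and A. J. Stromme. Finite-sample bounds for regularized optimal transport. arXiv:2606.25947, 2026.
- P. Kassraie, A.-A. Pooladian, M. Klein, J. Thornton, J. Niles-Weed, and M. Cuturi. Progressive entropic optimal transport solvers. *NeurIPS*, 2024.
- K. Kato and B. Wang. Stability of entropic maps with statistical applications. arXiv:2612.46993, 2026.
- W. Li and R. H. Nochetto. Quantitative stability and error estimates for optimal transport plans. *IMA J. Numer. Anal.*, 2021.
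- G. Mena and J. Niles-Weed. Statistical bounds for entropic optimal transport: sample complexity and the central limit theorem. *NeurIPS*, 2019.
- S. Nietert and Z. Goldfeld. Estimation of stochastic optimal transport maps. arXiv:2512.09499, 2025.
- S. Pal. On the difference between entropic cost and the optimal transport cost. arXiv:1905.12206, 2019.
- A.-A. Pooladian, V. Divol, and J. Niles-Weed. Minimax estimation of discontinuous optimal transport maps: the semi-discrete case. *ICML*, 2023.
- A.-A. Pooladian and J. Niles-Weed. Entropic estimation of optimal transport maps. arXiv:2109.12004, 2021.
- A. Salmona, V. De Bortoli, J. Delon, and A. Desolneux. Can push-forward generative models fit multimodal distributions? *NeurIPS*, 2022.

## A Proofs

**Preliminaries.** Let $\mathcal F$ be the set of functions $\varphi_\sigma$ in (2), with $\sigma$ a probability measure on $B_2$. Each $\varphi\in\mathcal F$ is convex and $2$-Lipschitz, and $\varphi(0)=0$. Its derivatives are rescaled cumulants, so $\|\nabla^j\varphi\|\le C\varepsilon^{1-j}$ on $\mathbb R^d$ for $j=1,2,3$. For $a>0$, the map $\mathrm{Id}+a\nabla\varphi$ is a diffeomorphism of $\mathbb R^d$ with a $1$-Lipschitz inverse and Jacobian determinant at least $1$.

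If $\sigma$ is supported in $B_1$, then $|\nabla\varphi_\sigma|\le1$ and $0\preceq\nabla^2\varphi_\sigma\preceq I/\varepsilon$. The divergence theorem then gives, for every density $\rho$ on $B_2$,
$$\int\Delta\varphi_\sigma\,d\rho\le\|\rho\|_\infty\int_{B_2}\Delta\varphi_\sigma\le C\|\rho\|_\infty.\tag{8}$$

**Notation conventions.** Constants $c,C>0$ may change from line to line and may depend on $d$ and on the assumptions in force. They never depend on $n$, $\varepsilon$ or $K$. We identify measures with their densities.

### A.1 Uniform control of composed entropic maps

We first bound the metric entropy of $\mathcal F$. The proof combines local moment matching, familiar from Gaussian mixtures [Ghosal and van der Vaart, 2001], with Minty's change of variables, used for entropic OT by Carlier et al. [2023]. For finite-sample bounds on a single regularized problem, see González-Sanz et al. [2026].

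**Lemma 7.** *For $0<\delta\le\varepsilon\le1/2$, the class $\mathcal F$ contains a $\delta$-net for the supremum norm on $B_4$ whose log-cardinality is at most $C\varepsilon^{-d/2}\log^{2d+1}(1/\delta)$.*

*Proof.* Fix $\varphi=\varphi_\sigma\in\mathcal F$, and let $\ell=\lceil C_1\log(1/\delta)\rceil$ with $C_1=C_1(d)$ large. Put
$$\varphi^*(y)=\max_{z\in B_4}\{\langle z,y\rangle-\varphi(z)\},\qquad\Gamma(z,y)=\varphi(z)+\varphi^*(y)-\langle z,y\rangle,$$
so that $\Gamma\ge0$ on $B_4\times B_2$. The function being maximized is $4$-Lipschitz in $z$, and $\int e^{(\langle z,y\rangle-\varphi(z))/\varepsilon}d\sigma(y)=1$ for every $z$. Summing over an $\varepsilon$-net of $B_4$ gives
$$\int e^{\varphi^*/\varepsilon}d\sigma\le C\varepsilon^{-d}.\tag{9}$$

Partition $\mathbb R^d$ into cubes $Q$ of diameter $\sqrt\varepsilon$, with centers $c_Q$. Call a pair $(Q,Q')$ *active* if $Q\times Q'$ contains a point of $B_4\times B_2$ at which $\Gamma\le\ell\varepsilon$. Any two such points $(z,y)$ and $(\bar z,\bar y)$ satisfy
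$$\langle z-\bar z,y-\bar y\rangle=\Gamma(z,\bar y)+\Gamma(\bar z,y)-\Gamma(z,y)-\Gamma(\bar z,\bar y)\ge-2\ell\varepsilon,$$
and hence
$$|z-\bar z|^2+|y-\bar y|^2\le|(z+y)-(\bar z+\bar y)|^2+4\ell\varepsilon .$$
So the points whose sum $z+y$ lies in a given cube meet at most $C\ell^d$ products $Q\times Q'$. There are therefore at most $C\varepsilon^{-d/2}\ell^d$ active pairs.

Tchakaloff's theorem [Bayer and Teichmann, 2006] states that the integrals of $S$ integrable functions can be matched by a positive measure with at most $S$ atoms. We apply it to $\sigma$ and the functions
$$1,\qquad e^{\varphi^*/\varepsilon},\qquad\mathbf 1_{Q'}(y)\,e^{\langle c_Q,y\rangle/\varepsilon}P(y),$$
for all active pairs $(Q,Q')$ and all monomials $P$ of degree at most $\ell$. This yields a probability measure $\sigma'$ on $B_2$ with at most $S=\lceil C\varepsilon^{-d/2}\ell^{2d}\rceil$ atoms.

Fix $z\in Q\cap B_4$. For $y\in Q'$,
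$$e^{\langle z,y\rangle/\varepsilon}=e^{\langle z-c_Q,c_{Q'}\rangle/\varepsilon}\,e^{\langle c_Q,y\rangle/\varepsilon}\,e^w,\qquad w=\frac{\langle z-c_Q,y-c_{Q'}\rangle}\varepsilon\in[-\tfrac14,\tfrac14].$$
The Taylor polynomial of degree $\ell$ approximates $e^w$ with relative error at most $e^{-\ell}$. If $(Q,Q')$ is active, the integrals of $e^{\langle z,y\rangle/\varepsilon}$ over $Q'$ under $\sigma$ and $\sigma'$ thus agree up to a factor $1+O(e^{-\ell})$. By (9), the inactive cubes together contribute at most $C\varepsilon^{-d}e^{-\ell}e^{\varphi(z)/\varepsilon}$ under either measure. For $C_1$ large, we conclude that $|\varphi_{\sigma'}-\varphi|\le\delta$ on $B_4$.

Finally, write $\varphi_{\sigma'}(z)=\varepsilon\log\sum_{j\le S}e^{(\langle z,y_j\rangle-b_j)/\varepsilon}$ with $b_j\in[0,\infty]$. On $B_4$ we have $\langle z,y_j\rangle\le8$ and $\varphi_{\sigma'}\ge-8$. Capping each $b_j$ at $16+\varepsilon\log(S/\delta)$ therefore changes the function by at most $\delta$. Rounding the $y_j$ and $b_j$ to a grid of mesh $\delta$ changes it by at most $C\delta$. Thus $\mathcal F$ is covered by $\exp(CS\log(1/\delta))$ balls of radius $C\delta$. Choosing an element of $\mathcal F$ in each ball that meets it, and rescaling $\delta$, proves the lemma. ∎

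Let $\mathcal Z$ be the set of compositions of at most $K$ maps $\mathrm{Id}+a\nabla\varphi$, with $\varphi\in\mathcal F$ and $a=1/K$, including the identity. Let $\mathcal G=\{\varphi,\ |\nabla\varphi|^2,\ \varepsilon\Delta\varphi:\varphi\in\mathcal F\}$. Define
$$\eta=\sup_{Z\in\mathcal Z,\,g\in\mathcal G}\Big|\int g\circ Z\,d(\hat\mu-\mu)\Big|+\sup_{\varphi\in\mathcal F}\Big|\int\varphi\,d(\hat\nu-\nu)\Big|+\Big|\int|y|^2d(\hat\nu-\nu)\Big|.$$

**Lemma 8.** *If $\mu$ has a bounded density and $1/n\le\varepsilon\le1/2$, then $\mathbb E\eta\le C(K\varepsilon^{-d/2}\log^{2d+1}n/n)^{1/2}$.*

*Proof.* Take the net of Lemma 7 with $\delta=n^{-10}$. Hoeffding's inequality and a union bound over the net handle the last two terms of $\eta$.

Suppose that $\varphi,\varphi'\in\mathcal F$ are $\delta$-close on $B_4$. Their derivatives up to order three are at most $Cn^2$. Finite differences with step $n^{-4}$ show that their first and second derivatives differ by at most $\kappa:=Cn^{-2}$ on $B_3$.

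Given $Z\in\mathcal Z$ and $g\in\mathcal G$, form $Z'$ and $g'$ by replacing each potential with a nearest element of the net. Let $Z_j$ and $Z'_j$ be the compositions of the first $j$ steps. For $x\in B_1$, set $x_j=(Z'_j)^{-1}(Z_j(x))$. At the point $Z_j(x)\in B_3$, the next steps of $Z$ and $Z'$ differ by at most $a\kappa$. Since $(Z'_{j+1})^{-1}$ is $1$-Lipschitz, $|x_{j+1}-x_j|\le a\kappa$. Hence $Z(x)\in Z'(B(x,\kappa))$, and
$$|Z(x)-Z'(x)|\le\omega(x):=\operatorname{diam}Z'(B(x,\kappa)).$$

We claim that $\int\omega\,d\mu\le C\kappa$. Because $(Z')^{-1}$ is $1$-Lipschitz, $Z'(B(x,2\kappa))$ contains the $\kappa$-neighborhood of the connected set $Z'(B(x,\kappa))$. Slicing perpendicularly to a diameter shows that this neighborhood has volume at least $c\kappa^{d-1}\omega(x)$. By Fubini's theorem,
$$c\kappa^{d-1}\int_{B_1}\omega\,dx\le\int_{B_1}\int_{B(x,2\kappa)}\det DZ'(v)\,dv\,dx\le C\kappa^d\operatorname{vol}Z'(B_{1+2\kappa})\le C\kappa^d,$$
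where we used $Z'(B_r)\subseteq B_{r+2}$. This proves the claim.

Functions in $\mathcal G$ are $Cn$-Lipschitz, and bounded by $C$ on $B_3$. Therefore, on $B_1$,
$$|g\circ Z-g'\circ Z'|\le C\kappa+C\min(1,n\omega).$$
The right side depends only on $Z'$ and has $\mu$-integral at most $C/n$. So the functions $g\circ Z$ are covered by uniformly bounded brackets of $L^1(\mu)$-width $C/n$. The logarithm of the number of brackets is at most $CK\varepsilon^{-d/2}\log^{2d+1}n$. Hoeffding's inequality and a union bound over their endpoints finish the proof. ∎

### A.2 Proof of Theorem 1

We use the notation of (6), with the potentials normalized so that $\varphi_k\in\mathcal F$. Let $\rho_k=(Z_k)_\#\mu$ and $\hat\rho_k=(Z_k)_\#\hat\mu$ for $0\le k\le K$. These measures are supported in $B_2$, and $\|\rho_k\|_\infty\le\|\mu\|_\infty$. Let $M$ and $\hat M$ be the second moments of $\nu$ and $\hat\nu$. All sums run over $0\le k<K$, and $aK=1$. We estimate the change in each term of (3).

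*The unregularized term.* Let $T^\star$ be the Brenier map from $\rho_K$ to $\nu$, composed with $Z_K$. Then $T^\star_\#\mu=\nu$, so $\|T^\star\|_\mu^2=M$. Also,
$$\Phi_0(\rho_K,\nu)=\langle Z_K,T^\star\rangle_\mu=\langle\mathrm{Id},T^\star\rangle_\mu+a\sum\langle V_k,T^\star\rangle_\mu .$$
Since $\mathcal C(T^\star)=2\Phi_0(\mu,\nu)-2\langle\mathrm{Id},T^\star\rangle_\mu$, we obtain
$$2\Phi_0(\rho_K,\nu)-2\Phi_0(\mu,\nu)=-\mathcal C(T^\star)-a\sum\|V_k-T^\star\|_\mu^2+a\sum\|V_k\|_\mu^2+M.\tag{10}$$

*The regularized term.* Take the optimal entropic coupling of $(\hat\rho_k,\hat\nu)$, and move its first coordinate by the bijection $\mathrm{Id}+a\nabla\varphi_k$. The result couples $\hat\rho_{k+1}$ with $\hat\nu$ and has the same KL term. Since $\nabla\varphi_k$ is the conditional mean of $y$, the correlation increases by $a\|V_k\|_{\hat\mu}^2$. Thus
$$\Phi_\varepsilon(\hat\rho_{k+1},\hat\nu)\ge\Phi_\varepsilon(\hat\rho_k,\hat\nu)+a\|V_k\|^2_{\hat\mu}.$$
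By (1), $\Phi_\varepsilon$ is in each marginal a minimum of integrals of functions in $\mathcal F$, plus constants. Changing one marginal at a time, as in Mena and Niles-Weed [2019], gives $|\Phi_\varepsilon(\hat\rho_k,\hat\nu)-\Phi_\varepsilon(\rho_k,\nu)|\le\eta$. Hence
$$2\Phi_\varepsilon(\rho_K,\nu)-2\Phi_\varepsilon(\mu,\nu)\ge2a\sum\|V_k\|_{\hat\mu}^2-4\eta.\tag{11}$$

*The entropy.* For $0\preceq A\preceq I/\varepsilon$ we have $\log\det(I+aA)\ge a\operatorname{tr}A-\frac{a^2}{2\varepsilon}\operatorname{tr}A$. Together with (8), this gives
$$\varepsilon h(\rho_{k+1})-\varepsilon h(\rho_k)=\varepsilon\int\log\det(I+a\nabla^2\varphi_k)\,d\rho_k\ge a\int\varepsilon\Delta\varphi_k\,d\rho_k-Ca^2 .$$
Replacing $\rho_k$ by $\hat\rho_k$ in the last integral changes it by at most $\eta$. The function $\varepsilon\Delta\varphi_k$ is the conditional variance of $y$ in a coupling whose second marginal is $\hat\nu$. So $\int\varepsilon\Delta\varphi_k\,d\hat\rho_k=\hat M-\|V_k\|^2_{\hat\mu}$, and
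$$\varepsilon h(\rho_K)-\varepsilon h(\mu)\ge\hat M-a\sum\|V_k\|_{\hat\mu}^2-\eta-Ca.\tag{12}$$

Subtract (11) and (12) from (10). By (3),
$$\begin{aligned}2R_\varepsilon(\rho_K,\nu)-2R_\varepsilon(\mu,\nu)\le{}&-\mathcal C(T^\star)-a\sum\|V_k-T^\star\|_\mu^2\\&+\Big[a\sum\big(\|V_k\|_\mu^2-\|V_k\|_{\hat\mu}^2\big)+M-\hat M\Big]+5\eta+Ca .\end{aligned}$$
The bracket is at most $\eta$, and $R_\varepsilon(\rho_K,\nu)\ge0$ by (4). Rearranging and applying Lemma 8 proves the theorem. ∎

### A.3 Proofs for piecewise smooth maps

Under (B2), the distributional Hessian of $u$ dominates $\lambda I$, so $u$ is $\lambda$-strongly convex. Thus $T_0$ is an injective local diffeomorphism on $\Omega\setminus\Sigma$, and $\nu$ has a bounded density. With $A=\nabla^2u$, a change of variables gives
$$\tfrac12\big(h(\mu)+h(\nu)\big)=\int\big(\tfrac12\log\det A-\log\mu\big)\,d\mu.\tag{13}$$
Define
$$D(x,\bar x)=u(x)-u(\bar x)-\langle T_0(\bar x),x-\bar x\rangle\ \ge\ \tfrac\lambda2|x-\bar x|^2 .$$
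Every coupling $\gamma$ of $\mu$ with itself satisfies
$$\int D\,d\gamma=\Phi_0(\mu,\nu)-\int\langle x,T_0(\bar x)\rangle\,d\gamma.\tag{14}$$

*Proof of Proposition 3.* By (14) and the data processing inequality, every such $\gamma$ satisfies
$$\Phi_0(\mu,\nu)-\Phi_\varepsilon(\mu,\nu)\le\int D\,d\gamma+\varepsilon\,\mathrm{KL}(\gamma\,\|\,\mu\otimes\mu).$$
We take $\gamma=\gamma_1+\gamma_2$. The first part is locally Gaussian, in the spirit of Pal [2019]. The second is a block coupling, as in Carlier et al. [2017].

Let $s=C_1\sqrt{\varepsilon\log(1/\varepsilon)}$ with $C_1$ large, and let $\theta=s^3/\varepsilon$. For small $\varepsilon$ we have $s\le\theta\le1$. Put
$$g(x,\bar x)=\mu(x)\,\frac{\sqrt{\det A(x)}}{(2\pi\varepsilon)^{d/2}}\exp\Big(-\frac{\langle A(x)(x-\bar x),x-\bar x\rangle}{2\varepsilon}\Big).$$
Let $E$ be the set of pairs $(x,\bar x)\in\Omega^2$ with $|x-\bar x|\le s$ and with both points at distance more than $s$ from $\Sigma$. Let $\gamma_1$ have density $\mathbf 1_E\min\{g(x,\bar x),g(\bar x,x)\}$. It is symmetric, and its two marginals equal a measure $\mu_1\le\mu$.

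For $(x,\bar x)\in E$, the segment between the two points avoids $\Sigma$. Therefore
$$\Big|\log\frac{g(x,\bar x)}{g(\bar x,x)}\Big|\le C\theta,\qquad D(x,\bar x)\le\tfrac12\langle A(x)(x-\bar x),x-\bar x\rangle+Cs^3.\tag{15}$$
The points within distance $2s$ of $\Sigma$ have $\mu$-mass at most $Cs$. For $C_1$ large, the Gaussian factor in $g$ has mass at most $C\varepsilon$ outside $B(x,s)$. With the first inequality in (15), this shows that $\mu_2:=\mu-\mu_1$ has total mass $m\le C\theta$.

Let $p_1$ be the density of $\gamma_1$ with respect to $\mu\otimes\mu$. On $E$, the second inequality in (15) gives
$$D+\varepsilon\log p_1\le-\tfrac{d\varepsilon}2\log(2\pi\varepsilon)+\varepsilon\big(\tfrac12\log\det A(x)-\log\mu(\bar x)\big)+Cs^3 .$$
The functions $\log\det A$ and $\log\mu$ are bounded. Integrating and using (13), we get
$$\int(D+\varepsilon\log p_1)\,d\gamma_1\le-\tfrac{d\varepsilon}2\log(2\pi\varepsilon)+\tfrac\varepsilon2\big(h(\mu)+h(\nu)\big)+C\varepsilon\theta\log\tfrac1\varepsilon.\tag{16}$$

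Next, partition $B_1$ into $N\le C\varepsilon^{-d}$ sets of diameter at most $\varepsilon$, and let $P_i$ be their preimages under $T_0$. Put
$$\gamma_2=\sum_{i:\,\mu_2(P_i)>0}\frac{\mu_2|_{P_i}\otimes\mu_2|_{P_i}}{\mu_2(P_i)} .$$
Both marginals of $\gamma_2$ are $\mu_2$. On $P_i\times P_i$ we have $D(x,\bar x)\le\langle T_0(x)-T_0(\bar x),x-\bar x\rangle\le2\varepsilon$, and the density $p_2$ of $\gamma_2$ with respect to $\mu\otimes\mu$ is at most $1/\mu_2(P_i)$. Hence
$$\int(D+\varepsilon\log p_2)\,d\gamma_2\le2\varepsilon m+\varepsilon m\log(N/m)\le C\varepsilon\theta\log\tfrac1\varepsilon.\tag{17}$$

By convexity of $t\log t$, the divergence $\mathrm{KL}(\gamma\,\|\,\mu\otimes\mu)$ exceeds $\int\log p_1\,d\gamma_1+\int\log p_2\,d\gamma_2$ by at most the binary entropy of $m$. That entropy is at most $C\theta\log(1/\varepsilon)$. Adding (16) and (17) gives $R_\varepsilon(\mu,\nu)\le C\varepsilon\theta\log(1/\varepsilon)$, which is the claim. ∎

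*Proof of Theorem 2.* With the stated parameters, $1/K\le\varepsilon^{3/2}$ and $K\varepsilon^{-d/2}/n\le2\varepsilon^3$. By Proposition 3, the right side of Theorem 1 has expectation at most $C\varepsilon^{3/2}\log^{d+1}n$.

Let $\tau=T_0^{-1}\circ T^\star$, which is defined $\mu$-almost everywhere and preserves $\mu$. Applying (14) to $(\mathrm{Id},\tau)_\#\mu$ gives $\lambda\|\tau-\mathrm{Id}\|_\mu^2\le\mathcal C(T^\star)$. Pairing $(x,T^\star(x))$ with $(\tau(x),T_0(\tau(x)))$ then shows that $\mathcal D(T^\star)\le\mathcal C(T^\star)/\lambda$. By the triangle inequality,
$$\mathcal D(V_k)\le2\|V_k-T^\star\|_\mu^2+2\,\mathcal C(T^\star)/\lambda .$$
Averaging over $k$ proves the first claim. If $\Sigma=\partial\Omega$, then $T_0$ is $\Lambda$-Lipschitz, so $\|T^\star-T_0\|_\mu^2\le\Lambda^2\mathcal C(T^\star)/\lambda$. The second claim follows in the same way. ∎

### A.4 Proof of Theorem 4

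Write $T=\nabla\varphi_\sigma$ and $\mathcal D=\mathcal D(T)$.

*A small regularization quantizes.* The squared distance from $T(x)$ to $\operatorname{supp}\sigma$ is at most the variance $\varepsilon\Delta\varphi_\sigma(x)$. By (8), its $\mu$-integral is at most $C\varepsilon$. On the other hand, the balls of radius $(2nL)^{-1/p}$ around the atoms of $\sigma$ carry at most half of the mass of $\nu$. Since the distance to $\operatorname{supp}\sigma$ is $1$-Lipschitz,
$$\sqrt{\mathcal D}\ge W_2(T_\#\mu,\nu)\ge cn^{-1/p}-C\sqrt\varepsilon.\tag{18}$$

*A large regularization fills the gap.* This step adapts a known obstruction for Lipschitz generators [Salmona et al., 2022]. Choose $r\in(0,b]$ with $\operatorname{dist}(F_0,F_1)\ge3r$, and let $U=B(x_0,b)$. Let $f(y)$ be $\operatorname{dist}(y,F_0)/r-1$, clipped to $[0,1]$, and let
$$H=\{x\in U:0<f(T(x))<1\}.$$
If $x\in H$, then $(x,T(x))$ is at distance at least $r$ from $(\bar x,T_0(\bar x))$ for almost every $\bar x$. Indeed, either $|x-\bar x|\ge b$ or $T_0(\bar x)\in F_0\cup F_1$. Hence $\mu(H)\le\mathcal D/r^2$.

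The function $f\circ T$ is $1/(r\varepsilon)$-Lipschitz, and its gradient vanishes almost everywhere on $U\setminus H$. The density of $\mu$ is bounded above and below on $U$. So the $L^1$ Poincaré inequality gives $t\in[0,1]$ with
$$\int_U|f\circ T-t|\,d\mu\le C\mathcal D/\varepsilon .$$

Let $\chi(x)=(1-|x-x_0|/b)_+$. The function $(x,y)\mapsto\chi(x)|f(y)-t|$ is Lipschitz, uniformly in $t$. Its integral under $(\mathrm{Id},T_0)_\#\mu$ is at least
$$c_0:=\min_{i=0,1}\int_{T_0^{-1}(F_i)}\chi\,d\mu>0 .$$
Comparing with its integral under $(\mathrm{Id},T)_\#\mu$ gives $c_0\le C\sqrt{\mathcal D}+C\mathcal D/\varepsilon$. Thus either $\mathcal D\ge c$ or $\varepsilon\le C\mathcal D$. In the second case, (18) gives $\mathcal D\ge cn^{-2/p}$.

If $\operatorname{supp}\nu$ is disconnected, split it into two disjoint nonempty compact sets $F_0$ and $F_1$. The same argument then applies with $U=\Omega$, $\chi\equiv1$, and $W_2^2(T_\#\mu,\nu)$ in place of $\mathcal D$. ∎

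### A.5 Proof of Theorem 6

The Brenier map is $T_0(x)=\frac12(\operatorname{sign}x_1,\ x'/|x'|)$, the gradient of $\frac12(|x_1|+|x'|)$. The lower bound follows from the last statement of Theorem 4 with $p=d-2$.

For the upper bound, the parameters are those of (5) with $K=1$ and $\varepsilon=\varepsilon_0$. Define
$$p(z,y)=\frac{e^{\langle z,y\rangle/\varepsilon}}{\int e^{\langle z,\bar y\rangle/\varepsilon}d\nu(\bar y)},\qquad G(z)=\int y\,p(z,y)\,d\nu(y),\qquad Z=\mathrm{Id}+G .$$

*Bias.* Since $\nu$ is a product measure,
$$G(z)=\frac12\Big(\tanh\frac{z_1}{2\varepsilon},\ \ m\Big(\frac{|z'|}{2\varepsilon}\Big)\frac{z'}{|z'|}\Big).$$
Here $m(s)\in[0,1]$ is the length of the mean of the von Mises–Fisher law on $S^{d-2}$ with concentration $s$. Under that law, one minus the cosine of the angle to the pole has density proportional to $e^{-sv}v^{(d-4)/2}(2-v)_+^{(d-4)/2}$. This is a Gamma density times a nonincreasing function, so $1-m(s)\le(d-2)/(2s)$.

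Let $z=Z(x)$. Then $z'$ is a multiple of $x'$ by a factor at least $1$. So the last $d-1$ coordinates of $G(z)-T_0(x)$ have norm at most $C\varepsilon/|x'|$. Also, $z_1$ has the sign of $x_1$, and $|z_1|\ge c\min(|x_1|/\varepsilon,1)$. So the first coordinate is at most $\exp(-c\min(|x_1|/\varepsilon^2,1/\varepsilon))$ in absolute value. Since $|x'|^{-2}$ is integrable for $d\ge4$,
$$\|G\circ Z-T_0\|_\mu^2\le C\varepsilon^2.\tag{19}$$

*Sampling error.* The group $O(1)\times O(d-1)$ preserves $\mu$, $\nu$ and $Z_\#\mu$, and it acts transitively on $\operatorname{supp}\nu$. Let $Y_1,\dots,Y_n$ be the target samples.

**Lemma 9.** *Let $\rho$ be a deterministic invariant probability measure on $B_2$. Let $\rho'$ be a possibly random probability measure on $B_2$, and let $\xi=\sup_{\varphi\in\mathcal F}|\int\varphi\,d(\rho-\rho')|$. The entropic map $\hat G$ from $\rho'$ to $\hat\nu$ satisfies*
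$$\mathbb E\|\hat G-G\|_\rho^2\le\frac C\varepsilon\Big(\mathbb E\xi+\sqrt{\varepsilon^{-d/2}/n}\Big).$$

*Proof.* By invariance, $\int p(z,y)\,d\rho(z)$ is constant on $\operatorname{supp}\nu$, so it equals $1$ there. Restricting the denominator of $p$ to a spherical cap of radius $\sqrt\varepsilon$ around the maximizer shows that $p\le C\varepsilon^{-d/2}$ on $B_2\times\operatorname{supp}\nu$. Put $\bar p(z)=\frac1n\sum_jp(z,Y_j)$ and
$$\zeta=\int\Big(|\bar p(z)-1|+\Big|\frac1n\sum_jY_j\,p(z,Y_j)-G(z)\Big|\Big)d\rho(z).$$
Bounding the variances gives $\mathbb E\zeta\le C\sqrt{\varepsilon^{-d/2}/n}$.

The weights $q_z(j)=p(z,Y_j)/(n\bar p(z))$ satisfy $\sum_j|q_z(j)-p(z,Y_j)/n|=|\bar p(z)-1|$. Consequently,
$$\int\Big|\sum_jq_z(j)Y_j-G(z)\Big|\,d\rho(z)\le\zeta.\tag{20}$$

Let $\psi\in\mathcal F$ be optimal in (1) for $(\rho',\hat\nu)$, so that $|\psi(Y_j)|\le2$. Let $\hat\varphi$ and $\tilde\varphi$ be the brackets in (1) corresponding to $\psi$ and to $0$. Then $\hat G(z)=\sum_j\hat q_z(j)Y_j$, where $\hat q_z(j)\propto q_z(j)e^{-\psi(Y_j)/\varepsilon}$, and
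$$\varepsilon\,\mathrm{KL}(q_z\|\hat q_z)=\sum_jq_z(j)\psi(Y_j)+\hat\varphi(z)-\tilde\varphi(z).$$
Integrating against $\rho$ gives
$$\varepsilon\int\mathrm{KL}(q_z\|\hat q_z)\,d\rho\le\Big[\int\psi\,d\hat\nu+\int(\hat\varphi-\tilde\varphi)\,d\rho'\Big]+2\zeta+2\xi .$$
The bracket is nonpositive by optimality of $\psi$. Pinsker's inequality and (20) conclude the proof, since all the vectors involved lie in $B_1$. ∎

Let $\hat G_0$ be the entropic map from $\hat\mu$ to $\hat\nu$, and let $\hat Z=\mathrm{Id}+\hat G_0$. Let $\hat G_1$ be the entropic map from $\hat Z_\#\hat\mu$ to $\hat\nu$. By (6), $T^{(1)}_{\rm Prog}=\hat G_1\circ\hat Z$. Set
$$e_0=\|\hat G_0-G\|_\mu,\qquad e_1=\|\hat G_1-G\|_{Z_\#\mu},\qquad\ell=\log^{d+1}n .$$
Our choice of $\varepsilon$ gives $\sqrt{\varepsilon^{-d/2}/n}=\varepsilon^7$, so $\mathbb E\eta\le C\varepsilon^7\ell$ by Lemma 8.

Apply Lemma 9 with $(\rho,\rho')=(\mu,\hat\mu)$. Here $\xi\le\eta$, so $\mathbb Ee_0^2\le C\varepsilon^6\ell$. Apply it again with $(\rho,\rho')=(Z_\#\mu,\hat Z_\#\hat\mu)$. Here $\xi\le\eta+2e_0$, so $\mathbb Ee_1^2\le C\varepsilon^2\ell$. Since $\hat G_1$ is $1/\varepsilon$-Lipschitz,
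$$\big\|T^{(1)}_{\rm Prog}-T_0\big\|_\mu\le e_0/\varepsilon+e_1+\|G\circ Z-T_0\|_\mu .$$
With (19), the expected square is at most $C\varepsilon^2\ell=Cn^{-4/(d+28)}\log^{d+1}n$. ∎
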